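# Plug-and-Play ADMM with Continuation: The Price of Not Rescaling the Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Plug-and-Play ADMM of Chan, Wang and Elgendy forces convergence by repeatedly multiplying its penalty by a factor γ > 1. Their theorem does not say how good the limit is. Their iteration also differs from classical ADMM: the scaled multiplier is not divided by γ when the penalty grows.

We quantify both effects for the monotone update rule, a zero initial multiplier, convex data terms, and proximal denoisers of convex priors. Suppose the regularizer is G-Lipschitz and the initial guess is within distance R of a minimizer. With rescaling, we find the exact worst-case objective error of the limit for every γ and every initial penalty. At the best initial penalty it is (γ−1)GR/(2√γ). Without rescaling, the corresponding error is asymptotic to (γ−1)GR/√2 as γ → 1, so the omission costs a factor √2. On smooth problems with a nondegenerate minimizer the difference is larger. The rescaled limit is exponentially accurate in 1/(γ−1), whereas the original limit has an explicit bias term of order (γ−1)².

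## I. Introduction

### A. MAP and ADMM

A maximum-a-posteriori (MAP) estimate of an image is a minimizer $x^*$ of

$$F(x)=f(x)+h(x),\qquad h=\lambda g,$$

where $f$ measures disagreement with the data and $g$ encodes the prior. ADMM treats the two terms separately through the maps

$$\operatorname{prox}_{tf}(z)=\arg\min_x\ f(x)+\frac{\|x-z\|^2}{2t}$$

and $\operatorname{prox}_{th}$, where $1/t=\rho$ is the penalty. The second map is a denoiser $\mathcal D_\sigma$ of strength $\sigma=\sqrt{\lambda/\rho}$. Plug-and-Play ADMM [2] allows other denoisers in its place.

### B. Continuation

Chan, Wang and Elgendy [1] let the penalty grow. Their monotone rule is $\rho_{k+1}=\gamma\rho_k$. The iterates then converge whenever $f$ has bounded gradients and the denoiser is *bounded*, meaning $\|\mathcal D_\sigma(z)-z\|^2\le Cn\sigma^2$ on $\mathbb R^n$.

ADMM stores its Lagrange multiplier in the scaled form $u=(\text{multiplier})/\rho$. Preserving the multiplier therefore requires dividing $u$ by $\gamma$ whenever $\rho$ grows [3, Sec. 3.4.1]. The algorithm of [1] leaves $u$ unchanged. We call the two versions *rescaled* and *original*.

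### C. Challenges

Geometric continuation has summable steps, so it can stop short of the MAP estimate. The authors of [1] conjecture that general denoisers permit nothing stronger than fixed point convergence. We ask how much more is possible in the favorable case of a convex prior.

1. **Accuracy.** What is the best guarantee for the objective value at the limit?
2. **Rescaling.** Does the missing division by $\gamma$ matter when $\gamma$ is close to one?

### D. Related Works

Gavaskar and Chaudhury [4] filled a gap in the proof in [1] for its adaptive rule. Shrestha and Fu [5] recently extended this type of convergence analysis to score-based denoisers. Other Plug-and-Play guarantees, such as [6], [7], keep the penalty constant.

For the rescaled method in robust PCA, Lin, Chen and Ma [8] proved that nondecreasing penalties with $\sum 1/\rho_k=\infty$ give an optimal limit, and that optimality can fail when the sum is finite. Sharp rates for ADMM and Douglas–Rachford splitting with a constant penalty appear in [9]–[11]. To our knowledge, the exact constants below and the separation between the two versions are new.

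Our proofs borrow three ideas. When $h=0$, both versions are the proximal point method. Its exact worst case $R^2/(4\sum t_k)$ is due to Taylor, Hendrickx and Glineur [12], and we use their one-dimensional example. Comparing the iterates with a moving average comes from Zamani and Glineur [13]. Pushing the iterates into successive new coordinates is a device from lower bounds for subgradient methods [13], [14].

### E. Contributions

First, for convex Lipschitz regularizers, we give the exact worst case of the rescaled method (Theorem 1). We then construct examples on which the original method is worse, and prove a bound that matches them as $\gamma\to1$ (Theorem 2).

Second, we locate the limit, to leading order, on every smooth convex problem with a nondegenerate minimizer (Theorem 3). For super-resolution with smoothed total variation, this separates a quadratic error from an exponentially small one whenever the MAP image is not constant.

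Section II states the results, Section III applies them, and the appendices contain the proofs.

## II. Plug-and-Play ADMM and the Accuracy of Its Limit

### A. The Two Algorithms

Write $\varepsilon=\gamma-1$ and $t_k=\gamma^{1-k}/\rho_0$, so that iteration $k\ge1$ uses the penalty $1/t_k$.

> **Algorithm 1.** Given $v_0$, set $u_0=0$. For $k=1,2,\dots$:
>
> $x_k=\operatorname{prox}_{t_kf}(v_{k-1}-\kappa u_{k-1})$
>
> $v_k=\operatorname{prox}_{t_kh}(x_k+\kappa u_{k-1})$
>
> $u_k=\kappa u_{k-1}+x_k-v_k$

The original method has $\kappa=1$, and the rescaled method has $\kappa=1/\gamma$. The updates are equivalent to the existence of $a_k\in\partial f(x_k)$ and $b_k\in\partial h(v_k)$ with

$$v_k=v_{k-1}-t_k(a_k+b_k),\qquad u_k=t_kb_k,\qquad x_k=v_k+u_k-\kappa u_{k-1}.\tag{1}$$

### B. Worst-Case Analysis

**Assumption 1.** The function $f$ is closed, proper and convex on $\mathbb R^n$. The function $h$ is convex and $G$-Lipschitz. Some minimizer $x^*$ of $F$ satisfies $\|v_0-x^*\|\le R$. Here $G,R>0$.

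**Remark 1 (Relation to bounded denoisers).** Assumption 1 gives $\|\mathcal D_\sigma(z)-z\|\le\sigma^2G/\lambda$. The denoiser is thus bounded over the range of $\sigma$ that the algorithm uses. For total variation, $G=O(\lambda\sqrt n)$, so the constant $C$ is independent of $n$. Conversely, $\mathcal D_\sigma(v+\sigma^2s)=v$ for every $s\in\partial g(v)$, so a bounded proximal denoiser must come from a Lipschitz prior.

Under Assumption 1, $x_k$ and $v_k$ have a common limit $x_\infty$ (Lemma 3).

**Definition 1 (Worst-Case Error).** Let $E_{\rm orig}(\gamma,\rho_0)$ and $E_{\rm res}(\gamma,\rho_0)$ be the suprema of $F(x_\infty)-F(x^*)$ for the two methods, over all dimensions and all instances satisfying Assumption 1.

**Theorem 1 (Exact Error with Rescaling).** *For all $\gamma>1$ and $\rho_0>0$,*

$$E_{\rm res}(\gamma,\rho_0)=\frac{\gamma-1}{4}\left(\frac{\rho_0R^2}{\gamma}+\frac{G^2}{\rho_0}\right).\tag{2}$$

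*In particular, $\min_{\rho_0}E_{\rm res}=(\gamma-1)GR/(2\sqrt\gamma)$.*

**Theorem 2 (Price of Not Rescaling).**

*(a) For all $\gamma>1$ and $\rho_0>0$,*

$$E_{\rm res}\ \le\ E_{\rm orig}\ \le\ \frac{\gamma-1}{4}\left(\frac{\rho_0R^2}{\gamma}+\frac{2\gamma G^2}{\rho_0}\right).\tag{3}$$

*(b) As $\gamma\downarrow1$, the ratio of $E_{\rm orig}$ to its upper bound tends to one, uniformly over $\rho_0\ge\sqrt2\,G/R$.*

*(c) Tuning $\rho_0$ does not remove the loss:*

$$\lim_{\gamma\downarrow1}\frac{\inf_{\rho_0}E_{\rm orig}}{(\gamma-1)GR}=\frac1{\sqrt2},\qquad \lim_{\gamma\downarrow1}\frac{\inf_{\rho_0}E_{\rm orig}}{\inf_{\rho_0}E_{\rm res}}=\sqrt2.$$

*Proofs.* See Appendix B, which uses the examples in Appendix A.

Informally, the hard instance stores energy in an oscillation between $v_k$ and $u_k$. As the bound $\|u_k\|\le Gt_k$ tightens, this energy moves $v_k$ in new directions, and the remaining steps are too short to bring it back. Rescaling damps the oscillation, so less energy is available for this purpose.

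### C. Bias on Smooth Problems

The next result describes each individual problem. It does not need Assumption 1.

**Theorem 3 (Location of the Limit).** *Let $f,h$ be convex $C^3$ functions on $\mathbb R^n$. Suppose $F$ has a minimizer $x^*$ at which $H=\nabla^2F(x^*)$ is positive definite. Fix $v_0$ and $\rho_0$. Both methods converge, and as $\gamma\downarrow1$:*

$$\text{original:}\qquad x_\infty-x^*=(\gamma-1)^2H^{-2}\,\nabla^2f(x^*)\,\nabla h(x^*)+O\big((\gamma-1)^3\big),$$

$$\text{rescaled:}\qquad \|x_\infty-x^*\|\le Ce^{-c/(\gamma-1)}.$$

*The constants $C,c>0$ do not depend on $\gamma$.*

*Proof.* See Appendix C.

**Remark 2 (Initial guesses).** The leading bias depends on neither $v_0$ nor $\rho_0$. Agreement between runs from different initial guesses, as observed in [1, Sec. II-F], is therefore compatible with a systematic error.

## III. Applications

### A. Super-Resolution and Deblurring

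Let $f(x)=\|Bx-y\|^2$ with $B\mathbf 1\ne0$, as for a normalized blur followed by subsampling. Let $g(x)=\sum_i\sqrt{\|(Dx)_i\|^2+s^2}$, where $D$ is the discrete image gradient and $s>0$.

**Corollary 1.** *Fix $\lambda>0$, $v_0$ and $\rho_0$, and suppose the MAP image is not constant. As $\gamma\downarrow1$, the original limit lies at distance $\Theta((\gamma-1)^2)$ from it. The rescaled limit lies at distance $O(e^{-c/(\gamma-1)})$.*

*Proof.* The kernel of $\nabla^2g$ consists of the constant images, and $B\mathbf1\ne0$. Hence $H$ is positive definite. Only constant images minimize $g$, so $\nabla h(x^*)\ne0$. This vector equals $-\nabla f(x^*)$ and lies in the range of $B^T$, on which $\nabla^2f=2B^TB$ is injective. The leading term in Theorem 3 is therefore nonzero. ∎

### B. Single Photon Imaging

The single photon data term of [1, Sec. III-C], restricted to $[0,1]^n$, is closed and convex. Its gradient is unbounded near zero at any pixel that records a photon. The upper bounds in Theorems 1 and 2 still apply with any convex Lipschitz prior, because they need no bound on $\nabla f$.

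## IV. Conclusion

For convex Lipschitz priors and the best initial penalty, omitting the rescaling increases the worst-case error by a factor tending to $\sqrt2$. On the smooth problems of Corollary 1, it turns an exponentially small error into a quadratic one. The remedy is one division per iteration.

The upper bounds do not cover nonproximal denoisers such as BM3D, or the adaptive rule of [1] with $\eta>0$. Sharpness in Theorem 2 is asymptotic and uses growing dimension. We have not determined $E_{\rm orig}$ exactly at fixed $\gamma$, or its leading constant at fixed $\rho_0<\sqrt2G/R$.

## Appendix A. Hard Instances

### A. A Planar Example

Let $S=\sum_{k\ge1}t_k=\gamma t_1/\varepsilon$. Take $v_0=(R,0)$ and

$$f(x)=\frac R{2S}\,(x^{(1)})_+ +\Big(1+\frac\varepsilon2\Big)G\,(x^{(2)})_+,\qquad h(x)=-Gx^{(2)}.$$

Then $F\ge0=F(0)$, and the two coordinates evolve independently.

The first coordinate decreases by $t_kR/(2S)$ at step $k$ and tends to $R/2$.

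In the second coordinate, $x_1=0$ and $v_1=Gt_1$. For $k\ge2$, relation (1) is satisfied by

$$v_k=v_{k-1}-\varepsilon Gt_k/2,\qquad x_k=v_k+(\kappa\gamma-1)Gt_k.$$

Both stay positive, and they tend to $Gt_1/2$. For either method, therefore,

$$F(x_\infty)=\frac{R^2}{4S}+\frac{\varepsilon G^2t_1}{4},\tag{4}$$

which is the right side of (2).

### B. An Example Against the Original Method

**Proposition 1.** *Let $Gt_1/5\le A\le Gt_1$. There are a convex piecewise linear $f$ and a convex $G$-Lipschitz $h$ with $F\ge0=F(0)$, and a point $v_0$ with $\|v_0\|\le\sqrt2A$, for which the original method gives*

$$F(x_\infty)\ge(1-o(1))\,\varepsilon GA\qquad(\varepsilon\to0).$$

*The $o(1)$ term depends only on $\varepsilon$.*

*Proof.* We prescribe a trajectory, build $f$ from it, and show that the algorithm stays close to it.

By scaling, assume $G=t_1=1$. Decreasing $A$ by a factor of at most $\gamma$, assume $A=t_{k_0}$ for some $k_0\ge1$. Put

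$$\delta=\varepsilon^{1/10},\qquad J=\varepsilon^{-4/5},\qquad m=\lceil\varepsilon^{-9/10}\rceil.$$

Then $J/m\le\delta$, $J\varepsilon=\delta^2$ and $\gamma^m=1+O(\delta)$. All implied constants in this proof are absolute.

**Step 1: the oscillation.** Let $\varphi(j)=\exp(-\varepsilon^{3/2}j^2)$, and let $N$ be a large integer to be fixed in Step 5. Choose $c_k,s_k\in\mathbb R^{N+1}$, for $0\le k\le N$, with

$$\langle c_k,c_l\rangle=\varphi(k-l)+\varphi(k+l),\qquad \langle s_k,s_l\rangle=\varphi(k-l)-\varphi(k+l).$$

Such vectors exist because these are the Gram matrices of $\sqrt2\cos k\Theta$ and $\sqrt2\sin k\Theta$, where $\Theta\sim\mathcal N(0,2\varepsilon^{3/2})$. Note that $\|c_k\|^2\le2$, $\|s_k\|\le1$ and $s_0=0$.

Set $A_k=t_{\max(k,k_0)}\le t_k$ and $\nu_k=A_{k-1}/A_k-1$. Thus $\nu_k=0$ for $k\le k_0$, and $\nu_k=\varepsilon$ afterwards.

**Step 2: the new directions.** Let $I$ consist of the first $\lceil\varepsilon^{-1}\log(1/\varepsilon)\rceil$ integers greater than $k_0$. Put

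$$\beta=\frac{2\sqrt\varepsilon}{m},\qquad p=\frac{\beta(\gamma^m-1)}2=(1+O(\delta))\,\varepsilon^{3/2}.$$

Define $q_k,z_k\in\mathbb R^I$ by $z_0=0$, $z_k=z_{k-1}-t_kq_k$, and

$$q_k^{(i)}=\begin{cases}0,&k<i,\\-\beta,&i\le k<i+m,\\ p,&k\ge i+m.\end{cases}$$

Coordinate $i$ rises for $m$ steps to the height

$$Z_i=\beta\sum_{k=i}^{i+m-1}t_k=(1+O(\delta))\,2\sqrt\varepsilon\,t_i.$$

It then decreases towards $Z_i/2$, since $p\sum_{k\ge i+m}t_k=Z_i/2$.

**Step 3: the instance.** In $\mathbb R^{N+1}\times\mathbb R^I\times\mathbb R^{N+1}$, define

$$\hat v_k=(A_kc_k,\ z_k,\ 0),\qquad \hat u_k=(0,\ 0,\ A_ks_k).$$

Define $\hat x_k,\hat a_k,\hat b_k$ by (1) with $\kappa=1$. Explicitly,

$$\hat x_k=(A_kc_k,\ z_k,\ A_ks_k-A_{k-1}s_{k-1}),$$

$$\hat a_k=\Big(\frac{A_{k-1}c_{k-1}-A_kc_k}{t_k},\ q_k,\ -\frac{A_ks_k}{t_k}\Big).$$

Add the slopes $\hat a_0=0$ and $\hat a_\infty=(0,p\mathbf1,0)$, and write $q_0=0$, $q_\infty=p\mathbf1$. Let

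$$f(x)=\max_{l\in\{0,1,\dots,N,\infty\}}\langle\hat a_l,x\rangle,$$

and let $h(x)$ be the Euclidean norm of the third block of $x$. Start from $v_0=\hat v_0$.

Then $F\ge0=F(0)$, $\|v_0\|=\sqrt2A$ and $\hat u_0=0$. Also $\hat b_k\in\partial h(\hat v_k)$, since $\hat b_k$ lies in the unit ball of the third block.

**Step 4: the slopes are nearly subgradients.** Put $\omega_k=f(\hat x_k)-\langle\hat a_k,\hat x_k\rangle\ge0$. We claim that

$$\sum_{k=1}^N t_k\omega_k=O(\delta).\tag{5}$$

Write $\langle\hat a_l,\hat x_k\rangle=W_{kl}+\langle q_l,z_k\rangle$. Then $W_{k0}=W_{k\infty}=0$. For $1\le l\le N$ and $j=l-k$, the Gram matrices give

$$W_{kl}=\frac{A_lA_k}{t_l}\Big[(1+\nu_l)\varphi(j-1)-2\varphi(j)+(1+\nu_k)\varphi(j+1)+(\nu_l-\nu_k)\varphi(k+l-1)\Big].$$

Since $|\varphi'|\le\varepsilon^{3/4}$ and $|\varphi''|\le2\varepsilon^{3/2}$, the bracket equals

$$(\nu_k+\nu_l)\varphi(j)+(\nu_l-\nu_k)\varphi(k+l-1)+O(\varepsilon^{3/2}).$$

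In particular, $W_{kl}=O(\varepsilon t_k)$ always.

Call $l$ *near* if $1\le l\le N$ and $|l-k|\le J$, and *far* otherwise. Using $k+l-1\ge|j|$ and $\varphi(J)=e^{-1/\delta}$, we obtain, up to an error $O(\delta\varepsilon t_k)$,

$$W_{kl}=\begin{cases}0,&l\text{ far, or }k\le k_0-J,\\ 2\varepsilon t_k\,\varphi(l-k),&l\text{ near and }k>k_0+J.\end{cases}\tag{6}$$

Next consider $\langle q_l-q_k,z_k\rangle$. Coordinates that have not started contribute zero. Falling coordinates contribute at most zero, because $p$ is the largest slope. A rising coordinate $i\in(k-m,k]$ contributes at most

$$(\beta+p)\,\beta\,(k-i+1)\,\gamma^mt_k.$$

If $l$ is near, at most $J$ rising coordinates have $q_l^{(i)}\ne q_k^{(i)}$. Since $\beta^2m^2=4\varepsilon$ and $p=O(\delta\beta)$, summation gives

$$\langle q_l-q_k,z_k\rangle\le\begin{cases}2\varepsilon t_k+O(\delta\varepsilon t_k),&\text{all }l,\\ O(\delta\varepsilon t_k),&l\text{ near.}\end{cases}\tag{7}$$

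We now bound $\omega_k=\max_l\,[W_{kl}-W_{kk}+\langle q_l-q_k,z_k\rangle]$.

- If $k\le k_0-J$, then $z_k=0$, and (6) gives $\omega_k=O(\delta\varepsilon t_k)$.
- If $k>k_0+J$, the same bound holds. For near $l$, use $\varphi\le1$. For far $l$, the term $-W_{kk}$ cancels the $2\varepsilon t_k$ in (7).
- The remaining $O(J)$ indices have $\omega_k=O(\varepsilon t_k)$.

As $t_k\le1$ and $\sum t_k^2=O(1/\varepsilon)$, claim (5) follows.

**Step 5: the true trajectory.** The actual iterates satisfy

$$\langle a_k,x_k-\hat x_k\rangle\ge f(x_k)-f(\hat x_k)\ge\langle\hat a_k,x_k-\hat x_k\rangle-\omega_k.$$

They also satisfy $\langle b_k-\hat b_k,v_k-\hat v_k\rangle\ge0$. Apply Lemma 1 below to the difference of the two trajectories and sum over $k$. By (5),

$$\|v_N-\hat v_N\|^2\le2\sum_{k\le N}t_k\omega_k=O(\delta).$$

For fixed $\varepsilon$, the slopes $\hat a_l$ are bounded by some $L$ independent of $N$. Hence $\|x_\infty-v_N\|\le(L+1)\sum_{k>N}t_k$. Fix $N\ge\max I+m$ so large that this is at most $\sqrt\delta$. Then

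$$F(x_\infty)\ge\langle\hat a_\infty,x_\infty\rangle\ge\frac p2\sum_{i\in I}Z_i-O\big(p\sqrt{|I|\,\delta}\big).$$

We have $\sum_{i\in I}t_i=(1-\gamma^{-|I|})A/\varepsilon$, so the first term is $(1-o(1))\varepsilon A$. The second is $O(\varepsilon\sqrt{\delta\log(1/\varepsilon)})=o(\varepsilon)$. Since $A\ge1/(5\gamma)$, the proposition follows. ∎

The following is the standard energy inequality for ADMM.

**Lemma 1.** *If $v=v'-t(a+b)$, $u=tb$ and $x=v+u-u'$, then*

$$\|v\|^2+\|u\|^2+2t\big(\langle a,x\rangle+\langle b,v\rangle\big)\le\|v'\|^2+\|u'\|^2.$$

*Proof.* Substitute $ta=v'-v-u$ and $tb=u$. The right side minus the left side equals $\|v-v'+u-u'\|^2$. ∎

## Appendix B. Proofs of Theorems 1 and 2

Put

$$\alpha=\frac{\gamma-1}{\gamma+1},\qquad \mu=\frac{\gamma-1}2=\frac\alpha{1-\alpha},\qquad d_k=x_k-v_k.$$

Starting from $w_0=w_0'=x^*$, define two moving averages and their difference:

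$$w_k=(1-\alpha)w_{k-1}+\alpha x_k,\qquad w_k'=(1-\alpha)w_{k-1}'+\alpha v_k,\qquad e_k=w_k-w_k'.$$

Thus $e_0=0$ and $e_k=(1-\alpha)e_{k-1}+\alpha d_k$. Define

$$\Phi_k=f(w_k)+h(w_k')-F(x^*)+\frac{\mu}{2t_k}\|v_k-w_k\|^2,$$

$$T_k=\frac{\mu}{2t_k}\|d_k\|^2-\langle b_k,e_k-e_{k-1}\rangle.$$

Lemma 2 shows that $\Phi_k\le\Phi_{k-1}+T_k$. By Lemma 3, both averages tend to $x_\infty$. Lower semicontinuity and $t_0=\gamma/\rho_0$ then give

$$F(x_\infty)-F(x^*)\le\frac{\varepsilon\rho_0R^2}{4\gamma}+\limsup_{K\to\infty}\sum_{k=1}^KT_k.\tag{8}$$

### A. Proof of Theorem 1

Let $\kappa=1/\gamma$, $b_0=0$ and $\Delta b_k=b_k-b_{k-1}$. Then $d_k=t_k\Delta b_k$. The vectors $\theta_k=e_k/(\alpha t_k)$ satisfy $\theta_k=(1+\alpha)\theta_{k-1}+\Delta b_k$, so

$$\theta_k=b_k+\alpha\sum_{j=1}^{k-1}(1+\alpha)^{k-1-j}b_j.$$

The coefficients are positive and sum to $(1+\alpha)^{k-1}$. Since $\|b_j\|\le G$ and $(1+\alpha)^2/\gamma=1-\alpha^2$,

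$$t_k\|\theta_k\|^2\le t_1G^2(1-\alpha^2)^{k-1}.\tag{9}$$

Sum by parts and use $e_{k-1}=\mu t_k(1+\alpha)\theta_{k-1}$:

$$\begin{aligned}\sum_{k\le K}T_k+\langle b_K,e_K\rangle&=\sum_{k\le K}\Big(\frac{\mu t_k}2\|\Delta b_k\|^2+\langle\Delta b_k,e_{k-1}\rangle\Big)\\&=\frac\mu2\sum_{k\le K}t_k\big(\|\theta_k\|^2-(1+\alpha)^2\|\theta_{k-1}\|^2\big)\\&=\frac\mu2\Big(t_K\|\theta_K\|^2+\alpha^2\sum_{k<K}t_k\|\theta_k\|^2\Big)\le\frac{\mu t_1G^2}2.\end{aligned}$$

The last step uses (9). As $e_K\to0$, inequality (8) gives the upper bound in (2). The example (4) attains it. ∎

### B. Proof of Theorem 2

**Part (a).** The lower bound is (4). For the upper bound, let $\kappa=1$. Then $d_k=u_k-u_{k-1}$ and $e_k-e_{k-1}=\mu(d_k-e_k)$.

Put $\bar u_k=u_k-e_k/\mu$. We have $\bar u_0=0$ and $\bar u_k-\bar u_{k-1}=e_k=\mu(u_k-\bar u_k)$. Therefore

$$T_k=\frac\mu{t_k}\Big(\frac{\|u_{k-1}\|^2-\|u_k\|^2}2+\mu\|u_k\|^2-\mu\langle u_k,\bar u_k\rangle\Big).$$

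From $\mu u_k=(1+\mu)\bar u_k-\bar u_{k-1}$ and $\gamma=1+2\mu$, we get

$$\mu\langle u_k,\bar u_k\rangle\ge\tfrac12\big(\gamma\|\bar u_k\|^2-\|\bar u_{k-1}\|^2\big).$$

With $Q_k=\mu(\|u_k\|^2+\|\bar u_k\|^2)/(2t_{k+1})$, it follows that

$$T_k\le Q_{k-1}-Q_k+\frac{2\mu^2\|u_k\|^2}{t_k}.$$

Since $Q_0=0$ and $\|u_k\|\le Gt_k$, every partial sum of $T_k$ is at most $2\mu^2G^2S=\gamma\varepsilon G^2/(2\rho_0)$. Together with (8), this proves (3).

**Part (b).** Let $\rho_0\ge\sqrt2G/R$, and apply Proposition 1 with $A=Gt_1$. Append the first coordinate of the planar example, with $R$ replaced by $\sqrt{R^2-2A^2}$. The two parts evolve independently and $h$ remains $G$-Lipschitz. Hence

$$E_{\rm orig}\ge(1-o(1))\,\varepsilon G^2t_1+\frac{\varepsilon(R^2-2G^2t_1^2)}{4\gamma t_1}\ge(1-o(1))\,\frac\varepsilon4\Big(\rho_0R^2+\frac{2G^2}{\rho_0}\Big),$$

uniformly in $\rho_0$.

**Part (c).** At $\rho_0=\sqrt2\gamma G/R$, the upper bound in (3) equals $\varepsilon GR/\sqrt2$. It remains to prove $E_{\rm orig}\ge(1-o(1))\varepsilon GR/\sqrt2$ uniformly in $\rho_0$.

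- If $\rho_0\ge\sqrt2G/R$, use part (b) and the arithmetic–geometric mean inequality.
- If $G/(3R)\le\rho_0\le\sqrt2G/R$, use Proposition 1 with $A=R/\sqrt2$.
- If $\rho_0\le G/(3R)$, the planar example gives at least $3\varepsilon GR/4$.

This proves the first limit. The second follows from Theorem 1. ∎

### C. Two Lemmas

**Lemma 2.** *For either method, $\Phi_k\le\Phi_{k-1}+T_k$.*

*Proof.* Convexity gives

$$f(w_k)-f(w_{k-1})\le\alpha\big(f(x_k)-f(w_{k-1})\big)\le\langle a_k,w_k-w_{k-1}\rangle.$$

Likewise, $h(w_k')-h(w_{k-1}')\le\langle b_k,w_k'-w_{k-1}'\rangle$.

Set $r=x_k-w_{k-1}$ and $s=v_{k-1}-w_{k-1}$. The two right sides add up to $\alpha\langle a_k+b_k,r\rangle-\langle b_k,e_k-e_{k-1}\rangle$. We also have

$$t_k(a_k+b_k)=s-r+d_k,\qquad v_k-w_k=(1-\alpha)r-d_k.$$

Consequently,

$$\begin{aligned}\alpha\langle a_k+b_k,r\rangle+\frac{\mu\big(\|v_k-w_k\|^2-\|d_k\|^2\big)}{2t_k}&=\frac\alpha{t_k}\Big(\langle s,r\rangle-\frac{1+\alpha}2\|r\|^2\Big)\\&\le\frac{\alpha\|s\|^2}{2(1+\alpha)t_k}=\frac{\mu\|s\|^2}{2t_{k-1}}.\end{aligned}$$

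Combining these inequalities proves the lemma. ∎

**Lemma 3.** *Under Assumption 1, for either method, $x_k$ and $v_k$ converge to the same point.*

*Proof.* Since $\|u_k\|\le Gt_k$, we have $d_k=O(t_k)$. The input $\tilde x_k=v_{k-1}-\kappa u_{k-1}$ therefore equals $x_{k-1}+O(t_k)$. For $w\in\operatorname{dom}f$,

$$\|x_k-w\|^2\le\|\tilde x_k-w\|^2+2t_k\big(f(w)-f(x_k)\big),$$

and $f(w)-f(x_k)\le F(w)-F(x^*)+G\|x_k-w\|$. For large $k$, it follows that

$$\|x_k-w\|^2\le(1+C_wt_k)\|x_{k-1}-w\|^2+C_wt_k.$$

As $\sum t_k<\infty$, the distance $\|x_k-w\|$ converges. By continuity, this holds for every $w$ in the closure of $\operatorname{dom}f$. The sequence $x_k$ is bounded, and taking $w$ to be one of its cluster points completes the proof. ∎

## Appendix C. Proof of Theorem 3

Put $b^*=\nabla h(x^*)$, $H_f=\nabla^2f(x^*)$ and $\xi_k=v_k-x^*$. Let $\zeta=\kappa\gamma-1$, which is $\varepsilon$ for the original method and $0$ for the rescaled method. All constants below are uniform over $\gamma\in(1,2]$.

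**Step 1: boundedness.** Apply Lemma 1 with

$$v=\xi_k,\quad u=u_k-t_kb^*,\quad x=x_k-x^*,\quad a=a_k+b^*,\quad b=b_k-b^*,$$

$$v'=\xi_{k-1},\qquad u'=\kappa(u_{k-1}-t_{k-1}b^*)+\zeta t_kb^*.$$

Both inner products are nonnegative by convexity. Thus the norm of $(\xi_k,\,u_k-t_kb^*)$ increases by at most $\zeta t_k\|b^*\|$ at step $k$. Since $\sum\zeta t_k\le\gamma t_1$, all iterates lie in a fixed ball. By (1), $v_k-v_{k-1}$ and $x_k-v_k$ are $O(t_k)$, so the common limit exists.

Convexity and $H\succ0$ give some $c>0$ such that $\langle\nabla F(v),v-x^*\rangle\ge2c\|v-x^*\|^2$ on this ball. We may also assume $H\succeq cI$.

**Step 2: one iteration.** For $k\ge2$, abbreviate $t=t_k$, $v=v_{k-1}$ and $\xi=\xi_{k-1}$. Relation (1) gives

$$x_k-v=-t\big[\nabla f(x_k)+(1+\zeta)\nabla h(v)\big],\qquad v_k-v=-t\big[\nabla f(x_k)+\nabla h(v_k)\big].$$

Suppose $t\le t_*$, where $t_*\le\min(t_1,1/\|H\|)$ is a sufficiently small constant. The first equation gives $x_k-v=O(t\|\xi\|+\zeta t)$. Substituting back,

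$$x_k-v=-\zeta tb^*+O(t\|\xi\|+\zeta t^2).$$

The second equation then gives $v_k-v=O(t\|\xi\|+\zeta t^2)$. Expanding its gradients around $v$ yields

$$\xi_k=\xi-t\nabla F(v)+\zeta t^2H_fb^*+O(t^2\|\xi\|+\zeta t^3).\tag{10}$$

By Step 1, after decreasing $t_*$ if necessary,

$$\|\xi_k\|\le(1-ct_k)\|\xi_{k-1}\|+C\zeta t_k^2.\tag{11}$$

Let $k_1\ge1$ be the first index with $t_{k_1}\le t_*$, so that $t_{k_1}\ge t_*/2$. Note that $\sum_{j<i\le k}t_i=(t_j-t_k)/\varepsilon$. If $\zeta=0$, iterating (11) gives $\|x_\infty-x^*\|=O(e^{-ct_*/(2\varepsilon)})$. This proves the claim for the rescaled method.

**Step 3: the bias.** Now let $\zeta=\varepsilon$. The sequence $y_k=(C\varepsilon/c)(t_k+\varepsilon/c)$ satisfies $y_k\ge(1-ct_k)y_{k-1}+C\varepsilon t_k^2$. Comparison with (11) gives, for $k\ge k_1$,

$$\|\xi_k\|=O\big(\varepsilon(t_k+\varepsilon)+e^{-c(t_{k_1}-t_k)/\varepsilon}\big).$$

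Insert this bound and $\nabla F(v)=H\xi+O(\|\xi\|^2)$ into (10). For $k>k_1$,

$$\xi_k=(I-t_kH)\xi_{k-1}+\varepsilon t_k^2H_fb^*+r_k,$$

where

$$r_k=O\big(\varepsilon t_k(t_k+\varepsilon)^2+t_ke^{-c(t_{k_1}-t_k)/\varepsilon}\big).$$

Let $\Pi_k=\prod_{j>k}(I-t_jH)$, so that $\|\Pi_k\|\le e^{-ct_k/\varepsilon}$ for $k\ge k_1$. Solving the recursion gives

$$x_\infty-x^*=\Pi_{k_1}\xi_{k_1}+\varepsilon\Big(\sum_{k>k_1}t_k^2\Pi_k\Big)H_fb^*+\sum_{k>k_1}\Pi_kr_k.$$

The first term is exponentially small in $1/\varepsilon$, as is the contribution of the exponential part of $r_k$. Comparison with an integral gives $\sum t_k(t_k+\varepsilon)^2e^{-ct_k/\varepsilon}=O(\varepsilon^2)$. The last sum is therefore $O(\varepsilon^3)$.

For the middle term, use $\Pi_k-\Pi_{k-1}=t_kH\Pi_k$. Telescoping and summation by parts give

$$H\sum_{k>k_1}t_k\Pi_k=I-\Pi_{k_1},\qquad H\sum_{k>k_1}t_k^2\Pi_k=\frac\varepsilon\gamma\sum_{k>k_1}t_k\Pi_k-t_{k_1+1}\Pi_{k_1}.$$

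Thus $\sum_{k>k_1}t_k^2\Pi_k=(\varepsilon/\gamma)H^{-2}$, up to an exponentially small error. We conclude that

$$x_\infty-x^*=\varepsilon^2H^{-2}H_fb^*+O(\varepsilon^3).\qquad\blacksquare$$
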